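# Backward Stability and the Optimal Rate of an Incremental Penalty Method for Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the incremental Huber penalty method of Nedić and Tatarenko, which samples one constraint per iteration and stores only the current point. We show that, when the penalty weight is drawn at random, the noise from constraint sampling does not accumulate. With stepsize $s$, the iterates fluctuate by $\tilde O(s)$ rather than $O(\sqrt s)$. As a consequence, the $k$-th iterate satisfies the optimality conditions up to $\tilde O(1/k)$ for any convex constraints that admit multipliers. The bound is explicit and needs no Hoffman constant and no nondegeneracy. For linear constraints, the iterate exactly solves a problem whose data are within $\tilde O(1/k)$ of the given data, and its mean squared error is $\tilde O(1/k^2)$. We also prove that no schedule of penalty parameters and stepsizes at most $1/L$ improves this exponent.

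## I. Introduction

The subject of this paper is the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X=\bigcap_{i=1}^m X_i, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and the sets $X_i$ are closed and convex. When $m\ge2$ is large, it is natural to use a memoryless method, which combines each gradient step with a correction for one randomly drawn constraint.

Such methods were developed with projections in [2], [3]. Nedić and Tatarenko [1] used instead the one-sided Huber penalties of [4], with time-varying parameters. They stated the rate $\mathbb E\|x_k-x^*\|^2=O(1/\sqrt k)$ for linear constraints, and later obtained $O(\ln^{\epsilon}k/k)$ for averaged iterates [5]. Rates of order $1/k$, up to logarithms, are also known for stochastic proximal and quadratic penalty methods [6]–[8]. Recent variants adapt the stepsize or the sampling [9], [10].

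Faster rates are available with additional resources, such as full passes and variance reduction [11] or one stored multiplier per constraint [12]. For smooth sums, a cyclic order gives $O(1/k^2)$ because errors cancel over each pass [13]. Independent sampling has no such cancellation. A stochastic gradient method with stepsize $s$ normally fluctuates at the scale $\sqrt s$ [14], which suggests that $1/k$ is the limit for the method of [1].

We show that this is not the limit, and we determine the true exponent. We keep the iteration of [1] and change only its parameter sequences. The main change is that the penalty weight is multiplied by an independent random scalar at each step. Proposition 1 shows that the stationary fluctuations then exceed the length of a *single* penalty step by at most a logarithmic factor, in every direction.

Proposition 2 converts this into a guarantee on the optimality conditions. With probability $1-\alpha$, after $k$ steps they hold up to

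$$\varepsilon=\frac{72\,p^2(p+\sqrt n)\,\gamma}{\mu k},\qquad p=\ln\frac{k+m+1}{\alpha}, \tag{2}$$

where the penalty level $\gamma$ has to dominate the multipliers and the initial gradient. No other property of the constraints enters. For linear constraints, $x_k$ is therefore the exact solution of a problem with $O(\varepsilon)$-perturbed data. This is backward stability in the sense of numerical linear algebra (see [15] for recent work on linear systems). Under Slater's condition, $x_k$ is also feasible, a property that [1] and [4] sought for the penalized minimizers.

For every feasible linear system, it follows that $\mathbb E\|x_k-x^*\|^2=\tilde O(1/k^2)$, where $\tilde O$ hides powers of $\ln k$. Proposition 3 gives a matching lower bound over all schedules, which also covers quadratic and softplus penalties and random projections. We are not aware of an earlier bound of either kind, a geometry-free $\tilde O(1/k)$ residual or a lower bound over schedules, for memoryless methods with independent sampling.

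As in [14], we view the constant-stepsize method as a Markov chain. We use the Efron–Stein inequality [16] and the classical passage from a Poincaré inequality to moment bounds [17]. The new ingredient is Lemma 2, which shows that changes in the penalty weights affect the trajectory only through the sum of their squares.

## II. Problem formulation and its randomized penalty reformulation

We assume that problem (1) is feasible and denote its solution by $x^*$. Given $\delta>0$ and closed convex sets $Y_1,\dots,Y_m$, let

$$d_i(x)=x-\Pi_{Y_i}[x],\qquad r_i(x)=\|d_i(x)\|=\operatorname{dist}(x,Y_i),$$

where $\Pi$ is the Euclidean projection. The penalty functions are

$$h_i(x)=\begin{cases} r_i(x)^2/(4\delta)&\text{if } r_i(x)\le2\delta,\\ r_i(x)-\delta&\text{otherwise.}\end{cases}$$

The function $h_i$ is a Moreau envelope of $r_i$. It is convex, and its gradient $\nabla h_i=d_i/\max\{2\delta,r_i\}$ is Lipschitz with constant $1/(2\delta)$.

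We use two choices of the sets $Y_i$. Linear constraints are always written as $\langle a_i,x\rangle\le b_i$ with $\|a_i\|=1$.

* **(T)** The constraints are linear and tightened: $Y_i=\{x\mid\langle a_i,x\rangle\le b_i-\delta\}$. Then $h_i$ is exactly the penalty of [1].
* **(U)** The constraints are arbitrary and untightened: $Y_i=X_i$.

We assume that $f$ has a minimizer $y^*$ over $\bigcap_iY_i$ that admits multipliers. That is, there are vectors $u_i$ in the normal cones $N_{Y_i}(y^*)$ such that

$$\nabla f(y^*)+\sum_{i=1}^m u_i=0.\qquad\text{We put }\ \Lambda=\Big(\sum_{i=1}^m\|u_i\|^2\Big)^{1/2}. \tag{3}$$

For linear constraints and choice (U), this assumption always holds. For choice (T), suppose that some $\hat x$ satisfies $\langle a_i,\hat x\rangle\le b_i-2\sigma$ for all $i$, with $\sigma>0$ (Slater's condition). Then (3) holds for every $\delta\le\sigma$, and evaluating the Lagrangian at $\hat x$ gives $\Lambda\le(f(\hat x)-\min_{\mathbb R^n} f)/\sigma$.

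The method is

$$x_{k+1}=x_k-s\,[\nabla f(x_k)+\gamma_k\nabla h_{i_k}(x_k)],\qquad \gamma_k=\gamma v_k^2. \tag{4}$$

Here $i_k$ is uniform on $\{1,\dots,m\}$, $v_k$ is uniform on $[0,1]$, and all these variables are independent. Until Corollary 2, the positive scalars $s,\gamma,\delta$ are fixed and satisfy, for some $p$,

$$s\le\frac1{2L},\qquad p\ge\max\Big\{2,\ln\frac1{s\mu}\Big\},\qquad\gamma\ge224\,m\Lambda,\qquad\delta=72\,p^2s\gamma. \tag{5}$$

We write

$$\omega=\frac{s\gamma}{2\delta}=\frac1{144p^2},\qquad \varepsilon=\delta\Big(1+\frac{\sqrt n}{p}\Big).$$

To measure optimality, we use nearby normals in the manner of Goldstein [18]. Let $N_i^{\rho}(x)$ be the closed convex cone generated by the origin and the normals to $Y_i$ at all points of $Y_i$ within distance $\rho$ of $x$. For a half-space, this is the ray of $a_i$ if the bounding hyperplane is within $\rho$ of $x$, and it is $\{0\}$ otherwise.

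## III. Penalized iterations with random parameters

We first study the companion iteration

$$z_{k+1}=z_k-s\nabla f(z_k)-\omega v_k^2\,d_{i_k}(z_k). \tag{6}$$

It performs the same update as (4) at every point where $r_{i_k}\le2\delta$.

Each of the updates (4) and (6) is a gradient step on a $\mu$-strongly convex function whose gradient has Lipschitz constant at most $L+\omega/s\le1/s$. Hence both are contractions with factor $1-s\mu$.

Update (6) maps $y^*$ to $y^*-s\nabla f(y^*)$, so it preserves the ball with center $y^*$ and radius $\|\nabla f(y^*)\|/\mu$. Independent, identically distributed uniform contractions of a compact set have a unique stationary law, and the iterates converge to it in distribution [19]. We let $z$ denote a random point with this law.

Our first lemma bounds the typical distance from $z$ to the sets $Y_i$.

**Lemma 1.** *Let $\rho^2=\sum_{i=1}^m\mathbb E\,r_i(z)^2$. Then $\rho\le14m\Lambda\delta/\gamma\le\delta/16$.*

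*Proof.* For any two points $z_1,z_2$, the vector $g=\nabla f(z_1)-\nabla f(z_2)$ satisfies $\|g\|^2\le L\langle g,z_1-z_2\rangle$. Since $sL\le1/2$, strong convexity gives

$$-2s\langle g,z_1-z_2\rangle+2s^2\|g\|^2\le-s\mu\|z_1-z_2\|^2. \tag{7}$$

By the projection property and by (3),

$$\langle d_i(z),z-y^*\rangle\ge r_i(z)^2,\qquad -\langle\nabla f(y^*),z-y^*\rangle\le\sum_{j}\|u_j\|\,r_j(z).$$

Let $z^+$ be obtained from $z$ by one step of (6) with the pair $(i,v)$, and let $g=\nabla f(z)-\nabla f(y^*)$. Then

$$\|z^+-z\|^2\le2s^2\|g\|^2+4s^2\|\nabla f(y^*)\|^2+4\omega^2v^4r_i(z)^2.$$

We expand $\|z^+-y^*\|^2$ and use these relations, together with $\omega\le1/4$ and $\|\nabla f(y^*)\|^2\le m\Lambda^2$. This yields

$$\|z^+-y^*\|^2\le\|z-y^*\|^2+2s\sum_j\|u_j\|r_j(z)-\omega v^2r_i(z)^2+4s^2m\Lambda^2 .$$

The points $z^+$ and $z$ have the same law, and $\mathbb Ev^2=1/3$. Taking expectations, we get

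$$\frac{\omega}{3m}\rho^2\le2s\Lambda\rho+4s^2m\Lambda^2 .$$

Solving this quadratic inequality gives $\rho\le7sm\Lambda/\omega=14m\Lambda\delta/\gamma$. The last claim follows from (5). ∎

Next, we compare two steps that use the same constraint with different weights. The triangle inequality would produce a term of first order in the change of the weight. The following lemma shows that this term is absent.

**Lemma 2.** *Let $y_+$ and $y'_+$ be obtained from points $y$ and $y'$ by one step of (6), with the pairs $(i,v)$ and $(i,v')$, respectively. Then*

$$\|y_+-y'_+\|^2\le(1-s\mu)\|y-y'\|^2+4\omega\,(v-v')^2\max\{r_i(y),r_i(y')\}^2 .$$

*Proof.* Write $d=d_i(y)$, $d'=d_i(y')$, and $r=\max\{\|d\|,\|d'\|\}$. Put

$$u=v^2d-v'^2d',\qquad w=vd-v'd'.$$

By expanding the square and using (7), we have

$$\|y_+-y'_+\|^2\le(1-s\mu)\|y-y'\|^2-2\omega\langle u,y-y'\rangle+2\omega^2\|u\|^2 .$$

Normal vectors remain normal after multiplication by nonnegative scalars. Thus $v^2d$ and $v'^2d'$ are normal to $Y_i$ at $\Pi_{Y_i}[y]$ and $\Pi_{Y_i}[y']$, respectively, and so $\langle u,\Pi_{Y_i}[y]-\Pi_{Y_i}[y']\rangle\ge0$. Consequently,

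$$\langle u,y-y'\rangle\ge\langle u,d-d'\rangle=\|w\|^2-(v-v')^2\langle d,d'\rangle\ge\|w\|^2-(v-v')^2r^2 .$$

Moreover, $u=vw+(v-v')v'd'$, so that $\|u\|^2\le2\|w\|^2+2(v-v')^2r^2$. After substitution, the coefficient of $\|w\|^2$ is $-2\omega+4\omega^2\le0$. The coefficient of $(v-v')^2r^2$ is $2\omega+4\omega^2\le4\omega$. ∎

Lemma 2 concerns only the weights. It nevertheless controls the randomness of the indices as well, because a step with zero weight does not depend on its index. Below, $\|\cdot\|_{L^q}$ is the $L^q$ norm of a random variable, or of the length of a random vector.

**Lemma 3.** *Let $\Phi$ be a real function of $(i_k,v_k)_{0\le k<N}$ that is Lipschitz in $(v_0,\dots,v_{N-1})$, with gradient $\nabla\Phi$ in these variables. Suppose that, for each $k$, the function does not depend on $i_k$ when $v_k=0$. Then, for all $q\ge2$,*

$$\|\Phi-\mathbb E\Phi\|_{L^q}\le q\,\|\nabla\Phi\|_{L^q}.$$

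*Proof.* The Efron–Stein inequality [16, Theorem 3.1] states that $\operatorname{Var}\Phi\le\sum_k\mathbb E(\Phi-\Phi_k)^2$ whenever each $\Phi_k$ is a function of the pairs other than the $k$-th. We obtain $\Phi_k$ from $\Phi$ by setting $v_k=0$. For a Lipschitz function $\phi$ on $[0,1]$, the Cauchy–Schwarz inequality gives $\int_0^1(\phi(v)-\phi(0))^2dv\le\frac12\int_0^1\phi'(v)^2dv$. Therefore,

$$\operatorname{Var}\Phi\le\tfrac12\,\mathbb E\|\nabla\Phi\|^2. \tag{8}$$

Let $M$ be a median of $\Phi$, and let $\Psi=\max\{\Phi-M,0\}^{q/2}$. Since $\Psi$ vanishes with probability at least $1/2$, we have $(\mathbb E\Psi)^2\le\frac12\mathbb E\Psi^2$, and hence $\mathbb E\Psi^2\le2\operatorname{Var}\Psi$. Applying (8) to $\Psi$, we get

$$\mathbb E\big[|\Phi-M|^q;\ \Phi>M\big]\le\frac{q^2}4\,\mathbb E\big[|\Phi-M|^{q-2}\|\nabla\Phi\|^2;\ \Phi>M\big].$$

The same relation holds on the event $\Phi<M$. Adding the two and using Hölder's inequality gives $\|\Phi-M\|_{L^q}\le\frac q2\|\nabla\Phi\|_{L^q}$. Finally, $|\mathbb E\Phi-M|\le\|\Phi-M\|_{L^q}$. ∎

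The three lemmas combine into the following dimension-free concentration bound.

**Proposition 1.** *Let (3) and (5) hold. Then $\|r_i(z)\|_{L^p}\le\delta/8$ for all $i$. For every $1$-Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$ and all $q\in[2,p]$,*

$$\|\varphi(z)-\mathbb E\varphi(z)\|_{L^q}\le\frac{q\,\delta}{16\,p}.$$

*In particular, the standard deviation of $\varphi(z)$ is at most $9p\,s\gamma$.*

*Proof.* Let $R=\max_i\|r_i(z)\|_{L^p}$, which is finite because $z$ is bounded. Run (6) from $z_0=y^*$ and set $\Phi=\varphi(z_N)$. Let $\{z_k'\}$ be a trajectory with the same start and indices but with weights $v_k'$. By Lemma 2,

$$\|z_N-z_N'\|^2\le4\omega\sum_{k<N}(1-s\mu)^{N-1-k}(v_k-v_k')^2\max\{r_{i_k}(z_k),r_{i_k}(z_k')\}^2 .$$

The trajectories are bounded, so $\Phi$ satisfies the hypotheses of Lemma 3. Letting $v'\to v$, we find that, almost everywhere,

$$\|\nabla\Phi\|\le2\sqrt\omega\,\max_{k<N}\,(1-s\mu)^{(N-1-k)/2}\,r_{i_k}(z_k).$$

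We raise this to the power $p\ge2$ and bound the maximum by a sum:

$$\mathbb E\|\nabla\Phi\|^p\le(2\sqrt\omega)^p\sum_{k<N}(1-s\mu)^{N-1-k}\,\mathbb E\,r_{i_k}(z_k)^p .$$

The index $i_k$ is independent of $z_k$, so $\limsup_k\mathbb E\,r_{i_k}(z_k)^p\le R^p$. By (5), we have $(s\mu)^{-1/p}\le e$ and $\sqrt\omega=1/(12p)$. Thus,

$$\limsup_{N\to\infty}\|\nabla\Phi\|_{L^p}\le2\sqrt\omega\,(s\mu)^{-1/p}R\le\frac R{2p}.$$

We now apply Lemma 3 and let $N\to\infty$. For $q\in[2,p]$, this gives

$$\|\varphi(z)-\mathbb E\varphi(z)\|_{L^q}\le\frac{qR}{2p}. \tag{9}$$

It remains to bound $R$, and (9) does this itself. The functions $r_i$ are $1$-Lipschitz, so the choice $\varphi=r_i$ and $q=p$ yields $R\le\max_i\mathbb E\,r_i(z)+R/2$. By Lemma 1, it follows that $R\le\delta/8$. Substituting this into (9) completes the proof. ∎

## IV. Convergence rate of the incremental penalty algorithm

We now return to method (4). The optimality conditions hold for $z$ on average, and concentration lets us pass from this average to an individual iterate.

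**Proposition 2.** *Let (3) and (5) hold, and let $k$ be such that*

$$(1-s\mu)^k\,\frac{\|\nabla f(x_0)\|+\gamma}{\mu}\le\frac\delta2. \tag{10}$$

*There are deterministic vectors $w_1,\dots,w_m$ with $\sum_i\|w_i\|^2\le9\Lambda^2$ such that, with probability at least $1-(k+m+1)4^{-p}$, the iterate $x=x_k$ of method (4) satisfies*

$$\Big\|\nabla f(x)+\sum_{i=1}^mw_i\Big\|\le2L\varepsilon,\qquad w_i\in N_i^{2\varepsilon}(x),\qquad\operatorname{dist}(x,Y_i)\le\delta\quad\text{for all }i. \tag{11}$$

*Proof.* Let $\bar z=\mathbb Ez$. Applying Proposition 1 to each coordinate with $q=2$ gives $\mathbb E\|z-\bar z\|\le\sqrt n\,\delta/(8p)$. Applying it to $\varphi=\|\cdot-\bar z\|$ with $q=p$ then gives $\|z-\bar z\|_{L^p}\le\varepsilon/8$. By Markov's inequality,

$$\mathbb P\{\|z-\bar z\|>\varepsilon/2\}\le4^{-p},\qquad\mathbb P\{r_i(z)>\delta/2\}\le4^{-p}. \tag{12}$$

Define $B_i=\{y\mid\|y-\bar z\|\le\varepsilon/2,\ r_i(y)\le\delta/2\}$ and $B=\bigcap_iB_i$.

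We first construct the multipliers. Taking expectations in (6) under the stationary law yields

$$\mathbb E\nabla f(z)+\frac{\gamma}{6m\delta}\sum_{i=1}^m\mathbb E\,d_i(z)=0 .$$

Set

$$w_i=\frac\gamma{6m\delta}\,\mathbb E[d_i(z);\ z\in B_i].$$

By Lemma 1, we have $(\sum_i\|w_i\|^2)^{1/2}\le14\Lambda/6\le3\Lambda$. When $z\in B_i$, the vector $d_i(z)$ is normal to $Y_i$ at a point within $\varepsilon$ of $\bar z$. Hence $w_i\in N_i^\varepsilon(\bar z)$. By Hölder's inequality and (12), the discarded part satisfies

$$\mathbb E[r_i(z);\ z\notin B_i]\le\frac\delta8\,(2\cdot4^{-p})^{1-1/p}\le\delta\,4^{-p}.$$

Since $4^{-p}\le s\mu$ and $s\gamma\le\varepsilon$, we conclude that

$$\Big\|\mathbb E\nabla f(z)+\sum_iw_i\Big\|\le\frac{\gamma s\mu}6\le\frac{L\varepsilon}2. \tag{13}$$

Next, we claim that every point $x$ within $\delta/2$ of $B$ satisfies (11). Such a point has $r_i(x)\le\delta$ for all $i$ and $\|x-\bar z\|\le\varepsilon$. The latter implies $N_i^\varepsilon(\bar z)\subseteq N_i^{2\varepsilon}(x)$, and also

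$$\|\nabla f(x)-\mathbb E\nabla f(z)\|\le L\,\mathbb E\|x-z\|\le\tfrac98L\varepsilon .$$

Together with (13), this proves the claim.

Finally, we run (6) from an independent stationary point $z_0$, using the same indices and weights as in (4). Since $2\|\nabla f(y^*)\|\le2\sqrt m\Lambda\le\gamma$, strong convexity gives

$$\|x_0-z_0\|\le\|x_0-y^*\|+\frac{\|\nabla f(y^*)\|}\mu\le\frac{\|\nabla f(x_0)\|+\gamma}\mu .$$

By (12), outside an event of probability $(k+m+1)4^{-p}$, we have $z_k\in B$ and $r_{i_t}(z_t)\le2\delta$ for all $t<k$. In that case both sequences follow the contractions (4). Condition (10) then gives $\|x_k-z_k\|\le\delta/2$, and the claim applies to $x_k$. ∎

To obtain (2), fix $\alpha\in(0,1/2]$ and take $p$ as in (2). Suppose that $k\ge2pL/\mu$, and choose

$$s=\frac p{\mu k},\qquad\gamma\ge\max\{224m\Lambda,\ \|\nabla f(x_0)\|\},\qquad\delta=72p^2s\gamma.$$

Then (5) holds, and (10) follows from $(1-s\mu)^k\le e^{-p}\le1/k$.

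For linear constraints, relation (11) has a direct interpretation. Let $A$ be the matrix with rows $a_i$. Let $\chi$ be the largest $\ell_\infty\to\ell_2$ norm of the pseudoinverse $A_J^+$, over all linearly independent sets $J$ of rows.

**Corollary 1.** *Let the constraints be linear, and let $x$ satisfy (11). Then $x$ is the exact solution of*

$$\text{minimize } f(y)-\langle c,y\rangle\quad\text{subject to } Ay\le b'$$

*for some $c$ and $b'$ with $\|c\|\le2L\varepsilon$ and $\|b'-b\|_\infty\le3\varepsilon$. Under choice (T), $x$ is feasible for (1). Under either choice,*

$$\|x-x^*\|\le\frac L\mu\,(3\chi+2)\,\varepsilon. \tag{14}$$

*Proof.* Let $c=\nabla f(x)+\sum_iw_i$. If the boundary of $Y_i$ is within $2\varepsilon$ of $x$, put $b_i'=\langle a_i,x\rangle$. Otherwise put $b_i'=b_i$, and note that then $w_i=0$ and $x\in Y_i$. With these data, $x$ and the $w_i$ satisfy the optimality conditions exactly. Under (T), the bound $r_i(x)\le\delta$ says that $\langle a_i,x\rangle\le b_i$.

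To prove (14), let $\Pi_b$ be the projection on $\{y\mid Ay\le b\}$. It is known to be Lipschitz in $b$ [20], and we recall the argument to identify the constant. Fix $y$. By Carathéodory's theorem, $\Pi_b[y]=y-A_J^+(A_Jy-b_J)$ for some independent, possibly empty, set $J$ with nonnegative multipliers. The vectors $b$ for which a given $J$ works form a closed convex set. Finitely many such sets cover the segment $[b,b']$, so

$$\|\Pi_b[y]-\Pi_{b'}[y]\|\le\chi\|b-b'\|_\infty .$$

We have $x^*=\Pi_b[x^*-\nabla f(x^*)/L]$ and $x=\Pi_{b'}[x-(\nabla f(x)-c)/L]$. Therefore,

$$\|x-x^*\|\le(1-\mu/L)\|x-x^*\|+2\varepsilon+3\chi\varepsilon,$$

which is (14). ∎

The geometry of the constraints thus enters only in the passage from the residual to the distance, and there it cannot be avoided. To see this, use (U) with

$$a_\pm=(\pm\sqrt{1-\theta^2},\ \theta),\qquad b=0,\qquad x_0=(0,\theta),\qquad f(x)=\tfrac12\|x-x_0\|^2 .$$

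Here $x^*=0$ and $\Lambda<1$. By induction, the iterates $(\xi_t,\zeta_t)$ satisfy $\sqrt{1-\theta^2}\,|\xi_t|\le\theta^2$ and $\zeta_t\le\theta$. Violations therefore never exceed $2\theta^2$, and $\zeta_t$ decreases by at most $\theta^3$ per step. For $\theta^2=1/(2k)$, the distance $\|x_k-x^*\|$ is at least $1/\sqrt{8k}$, although the residual is $\tilde O(1/k)$.

As in [1], we can let the parameters vary with time so that no problem constant has to be known.

**Corollary 2.** *Let the constraints be linear. Use (U), or use (T) under Slater's condition. For $2^j\le k<2^{j+1}$ and $j\ge1$, run (4) from a given point $x_2$ with*

$$s=j^22^{-j},\qquad\gamma=j,\qquad\delta=288\,j^52^{-j}.$$

*Then, almost surely, for all large $j$ and all $k\in[2^j(1+j^{-1/2}),\,2^{j+1}]$, the conclusions of Corollary 1 hold for $x_k$ with $\varepsilon=O(\ln^5k/k)$. Moreover, along the whole sequence,*

$$\mathbb E\|x_k-x^*\|^2=O\Big(\frac{\ln^{10}k}{k^2}\Big).$$

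*Proof.* Conditions (5) hold with $p=2j$ for all large $j$. Let $x^\circ$ be the unconstrained minimizer of $f$. For such $j$,

$$\|x_{k+1}-x^\circ\|\le(1-s\mu)\|x_k-x^\circ\|+s\gamma ,$$

so $\|x_k\|=O(j)$ surely.

After $2^jj^{-1/2}$ steps of block $j$, the contraction factor in (10) is at most $\exp(-\mu j^{3/2})$. Hence (10) holds for large $j$, with $x_{2^j}$ as the starting point. Proposition 2 then applies to each $k$ in the stated range, with failure probability $O(8^{-j})$. A union bound over the block and the Borel–Cantelli lemma give the first claim.

For an arbitrary $k$ in block $j$, use the coupling from the proof of Proposition 2, started at time $2^j$. Outside an event of probability $O(8^{-j})$, the following hold:

* $\|x_k-z_k\|\le\|x_{2^j}-z_{2^j}\|$;
* the points $z_k$ and $z_{2^j}$ lie in $B$, and so satisfy (11);
* the point $x_{2^j}$ satisfies (11) for the preceding block.

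By (14) and the triangle inequality, $\|x_k-x^*\|=O(j^52^{-j})$ in this case. The exceptional event contributes $O(j^28^{-j})$ to the mean squared error. ∎

We now show that the exponent in Corollary 2 cannot be improved. Consider any iteration

$$x_{k+1}=x_k-s_k\nabla f(x_k)-\psi_k(\langle a_{i_k},x_k\rangle-b_{i_k})\,a_{i_k}, \tag{15}$$

where $0\le s_k\le1/L$ and each $\psi_k$ is nonnegative and nondecreasing, with $\psi_k(2t)\le2\psi_k(t)$ for $t>0$.

This class contains the method of [1] with arbitrary $\gamma_k$ and $\delta_k$, as well as quadratic, hinge and softplus penalties. A step of the random projection method is two steps of (15). The schedule $\{s_k,\psi_k\}$ may be tuned to the problem and the horizon. It may also be random, provided that it is independent of the indices.

**Proposition 3.** *In $\mathbb R^2$, let $x_0=(1,0)$, $f(x)=\frac12\|x-x_0\|^2$, $b=0$, and*

$$a_1=(1,0),\qquad a_2=(\tfrac45,\tfrac35),\qquad a_3=(-\tfrac45,\tfrac35).$$

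*This problem is strictly feasible, and $x^*=0$. For every iteration (15) and every $k$,*

$$\mathbb E\|x_k-x^*\|\ge\frac1{268\,(k+1)} .$$

*Proof.* The idea is that the first constraint cannot undo a gradient step without the other two causing a comparable error in the second coordinate.

By conditioning, we may assume that the schedule is deterministic. The point $(1,0)$ is reached from the origin by one step with $s=1$ and $\psi=0$. After renumbering, we therefore consider $K=k+1$ steps from the origin, with $s_0=1$.

Write $x_j=(\xi_j,\zeta_j)$, and note that $\zeta_j\le0$ for all $j$. Define

$$W_j=\prod_{l=j}^{K-1}(1-s_l),\qquad U_j=W_j\xi_j,\qquad Z_j=W_j|\zeta_j|,$$

so that $W_0=0$ and $W_K=1$. Split the weighted correction $W_{j+1}\psi_j(\langle a_{i_j},x_j\rangle)$ into $P_j+Q_j$, where $P_j$ is its value on the event $i_j=1$ and $Q_j$ is its value on the event $i_j\ne1$. Then

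$$Z_{j+1}=Z_j+\tfrac35Q_j,\qquad U_{j+1}\ge U_j+(W_{j+1}-W_j)-P_j-\tfrac45Q_j. \tag{16}$$

Fix any $\eta>\mathbb E\|x_K\|$ and let $\theta=10\eta$. The sequence $Z_j$ is nondecreasing, and

$$\sum_j\mathbb EQ_j\le\tfrac53\eta,\qquad\mathbb P\{Z_K>\theta\}\le\tfrac1{10}.$$

Call a time $j$ *tight* if $\mathbb P\{|U_j|>2\theta\}\le1/5$. The times $0$ and $K$ are tight.

Suppose that $j$ is not tight. Then $W_j>0$, and the event $S_j=\{Z_j\le\theta,\ |U_j|>2\theta\}$ has probability at least $1/10$. On $S_j$ we have $|\zeta_j|\le|\xi_j|/2$, so the second or third constraint is violated by at least

$$\tfrac45|\xi_j|-\tfrac35|\zeta_j|\ge\tfrac12|\xi_j| .$$

Let $I_j=W_{j+1}\mathbb E[\psi_j(|\xi_j|);S_j]$. That constraint is sampled with probability $1/3$, so the assumptions on $\psi_j$ give $\mathbb EQ_j\ge I_j/6$.

On $\{Z_j\le\theta\}\setminus S_j$, the value $\xi_j$ is smaller than every value that $|\xi_j|$ takes on $S_j$. Hence $W_{j+1}\psi_j(\xi_j)\le10I_j$ there. It follows that

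$$\mathbb E[P_j;\ Z_j\le\theta]\le\tfrac13(I_j+10I_j)\le22\,\mathbb EQ_j .$$

Consequently, the nonnegative random variable

$$T=\sum_{j\text{ not tight}}P_j\mathbf 1_{\{Z_j\le\theta\}}+\frac45\sum_jQ_j$$

satisfies $\mathbb ET\le38\eta$.

Now let $j<j'$ be consecutive tight times. With probability at least $1-\frac13-\frac15-\frac15-\frac1{10}=\frac16$, we have

$$i_j\ne1,\qquad|U_j|\le2\theta,\qquad|U_{j'}|\le2\theta,\qquad Z_K\le\theta .$$

On this event, summing (16) gives $W_{j'}-W_j\le4\theta+T$. The left side is deterministic, so

$$W_{j'}-W_j\le4\theta+6\,\mathbb ET\le268\,\eta .$$

Adding these inequalities over at most $K$ pairs of consecutive tight times yields $1\le268K\eta$. Letting $\eta$ decrease to $\mathbb E\|x_K\|$ completes the proof. ∎

## V. Conclusion

With randomized weights, the incremental Huber penalty method satisfies the optimality conditions up to $\tilde O(1/k)$, with constants that depend on the constraints only through their number and their multipliers. For linear constraints it is backward stable, and its best mean squared rate is $1/k^2$ up to logarithmic factors. The lower bound shows that faster convergence requires leaving the class (15), for instance by using memory or by adapting the parameters to the sampled constraints.

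Two questions remain open. Our upper bound uses the random factors $v_k$ in an essential way, and we do not know whether it holds for constant weights. We have also not determined the smallest possible power of the logarithm.
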